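# A moment-free Schwartz theorem for quantile regression with proportionally many fixed effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quantile regression in which $N$ independent responses are shifted by an unknown vector of fixed effects. This vector receives a flat prior on an arbitrary known subspace that contains the constants and has dimension at most $\kappa N$, where $\kappa<1/2$. We prove that the Kullback–Leibler condition implies posterior consistency for the quantile coefficients, apart from the unidentified level of the intercept. We assume bounded covariates satisfying two rank conditions, and conditional characteristic functions without zeros. The theorem needs no moments and no sieve. The constant $1/2$ cannot be increased, and the condition on zeros cannot be removed. We verify the Kullback–Leibler condition for Dirichlet process mixtures under tail conditions that, for suitable kernels and base measures, admit Cauchy errors. The proof rests on a dimension-free version of Kotlarski's lemma.

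## 1. Introduction

Repeated measurements are usually analyzed by giving each subject its own effect. In studies of wages or test scores there may also be effects for firms, teachers and periods, together with individual trends and many controls. The number of nuisance coefficients is then a fixed fraction of the number of observations, and most of them cannot be estimated consistently. This is the incidental parameter problem [21]. It is especially hard for quantile regression, because quantiles do not survive differencing and the errors may have no moments.

Chang [7] proposed a Dirichlet process mixture (DPM) model for longitudinal quantile regression and left its posterior consistency open. The missing tool named there is a version of Schwartz's theorem [24] for a growing number of coefficients. It was also asked whether the usual restrictions on the number $n$ of subjects, relative to the number $T$ of measurements, can be weakened. In this paper we prove such a theorem for general fixed-effect designs. For panels with $T\ge3$ it needs no relation between $n$ and $T$.

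### 1.1 Quantile regression with fixed effects

Much of the frequentist literature lets $T$ grow. [17] and [5] studied effects that shift all quantiles equally, as ours do. [16] proved asymptotic normality with quantile-specific effects when $T$ grows much faster than $n$. Recently [3] and [8] reached $n=o(T^3)$ by bias correction. For fixed $T$, identification often rests on Kotlarski's lemma [18] or on Rao's theory of linear structures [23]. [12] weakened the conditions of the lemma, and [13] applied it to bipartite networks. These arguments use the exact law of a fixed finite set of observations.

Less is known for a general design with $p$ coefficients. [4] recovered the error distribution from least squares residuals when $p/N\to0$ and the variance is finite. [19] showed how a large $p$ biases the empirical distribution of residuals. For $p$ proportional to $N$, [11] proposed a deconvolution method that relies on a Gaussian or elliptical random design.

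On the Bayesian side, [2] extended Schwartz's theorem to regression with finitely many coefficients. [25] treated location-scale normal mixtures, and [6] proved Bernstein–von Mises theorems for symmetric errors. These results do not allow proportionally many unrestricted effects.

Our main result, Theorem 3.1, allows an arbitrary design and arbitrarily heavy tails at the same time. Least squares cannot handle this combination: for a dense design with Cauchy errors, a typical residual is of order $\sqrt N$. We instead construct two independent nonlinear predictions of the fixed effect of a held-out observation, and apply Kotlarski's argument to the three measurements. The main difficulty is that the characteristic function of a nonlinear prediction error may vanish. We overcome it by combining noise stability with Wiener's lemma.

## 2. The model

Let the covariates $x_1,\dots,x_N$ be deterministic points of a compact set $\mathcal X\subset\mathbb R^m$ that lies in no hyperplane. The case $m=0$ is allowed. Put $z_j=(1,x_j^T)^T$, and let $V\subset\mathbb R^N$ be the column space of the fixed-effect design. Both $V$ and the covariates may depend on $N$. We consider

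$$y_j=v_j+z_j^Tb(U_j),\qquad v\in V,\qquad U_j\overset{i.i.d.}{\sim}U(0,1). \tag{2.1}$$

Here $b=(b_0,b_1):(0,1)\to\mathbb R\times\mathbb R^m$ belongs to the set $\mathcal B$ of functions such that $\tau\mapsto b_0(\tau)+x^Tb_1(\tau)$ is nondecreasing and left-continuous for every $x\in\mathcal X$. Let $F_{b,x}$ be the law with this quantile function, and let $P_b=\bigotimes_jF_{b,x_j}$. The true parameter $b^*$ does not depend on $N$, and we write $P_*=P_{b^*}$.

The model of [7] is the special case

$$y_j=v_j+x_j^T\beta+(1+x_j^T\gamma)\varepsilon_j,\qquad \varepsilon_j\overset{i.i.d.}{\sim}f, \tag{2.2}$$

where $V$ is spanned by subject indicators and $1+x^T\gamma>0$ on $\mathcal X$. The error density has the prior

$$f_P(e)=\int\frac1\sigma k\Big(\frac{e-\mu}{\sigma}\Big)\,dP(\mu,\sigma),\qquad P\sim DP(\alpha,G). \tag{2.3}$$

### 2.1 Posterior inference

We put Lebesgue measure on $V$ and a probability prior $\Pi$ on $\mathcal B$. For statements about the posterior, assume that $F_{b,x}$ has a density $f_{b,x}$ for $b=b^*$ and for $\Pi$-almost every $b$. Then

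$$\Pi(db\mid y)\propto L_b(y)\,\Pi(db),\qquad L_b(y)=\int_V\prod_{j=1}^Nf_{b,x_j}(y_j-v_j)\,dv .$$

The function $L_b$ is the density of the projection of $y$ onto $V^\perp$. Hence the distribution of the posterior does not depend on the true $v$. All our statistics will be invariant under translation by $V$, so we may take $v=0$.

### 2.2 Adjustment

When $V$ contains the constant vector, adding a constant to $b_0$ does not change $L_b$. We therefore measure error by

$$\Delta(b)=\inf_{a\in\mathbb R}\|b+(a,0)-b^*\|_0,\qquad \|b\|_0=\int_0^1\min(1,|b(\tau)|)\,d\tau .$$

Monotone functions that converge in measure converge at the continuity points of their limit. Thus $\Delta(b)\to0$ implies convergence of the slopes $b_1(\tau)$ and of the differences $b_0(\tau)-b_0(\tau')$ at all continuity points of $b^*$.

In model (2.2), $b_1(\tau)=\beta+\gamma q_f(\tau)$, where $q_f$ is the quantile function of $f$. This is the adjusted coefficient of [7, Proposition 5.3.1], up to the sign convention for the shift.

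## 3. Posterior consistency

We use the following conditions, the first two for all large $N$.

**(C1)** $V$ contains the constant vector, and $\dim V\le\kappa N$ for a fixed $\kappa\in(0,1/2)$.

**(C2)** There is a constant $c\in(0,1)$ such that:

- (a) for every unit $u\in\mathbb R^m$ and every $v\in V$, at least $cN$ indices satisfy $|x_j^Tu-v_j|\ge c$;
- (b) for every unit $u\in\mathbb R^{m+1}$, at least $(2\kappa+c)N$ indices satisfy $|z_j^Tu|\ge c$.

**(C3)** For every $x\in\mathcal X$, the characteristic function of $F_{b^*,x}$ has no real zero.

**(C4)** For every $\epsilon>0$, $\ \liminf_N\Pi\{b:KL(P_*,P_b)\le N\epsilon\}>0$.

Condition (C2a) says that the covariates are not absorbed by the fixed effects. Condition (C2b) holds, for small $c$, whenever the empirical law of the covariates converges to a law with a density. In model (2.2), (C3) holds for every infinitely divisible error law. This includes the normal, $\chi^2$ and Cauchy laws used in the longitudinal simulations of [7].

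**Theorem 3.1** *Assume (C1)–(C3), and let $\epsilon>0$. The following hold uniformly in the true $v\in V$.*

1. *There are $c_0>0$ and $V$-invariant tests $\psi_N$ such that, for large $N$,*
$$E_*\psi_N\le e^{-c_0N},\qquad \sup_{b\in\mathcal B:\ \Delta(b)\ge\epsilon}E_b(1-\psi_N)\le e^{-c_0N}.$$
2. *If (C4) also holds, then $\Pi(\Delta(b)\ge\epsilon\mid y)\to0$ in probability.*
3. *There is an estimator $\hat b$, depending only on the data and the design, such that $\Delta(\hat b)\to0$ in probability.*

Parts 1 and 3 do not require densities. For the DPM prior, (C4) can be checked as follows. Related conditions for density estimation were given in [25].

**Proposition 3.2** *In model (2.2)–(2.3), let $k$ be a continuous density and let $G$ have full support. Let $(\beta,\gamma)$ be independent of $P$, with the true value in the support of its prior. Suppose that the true error density $f^*$ is bounded. Then (C4) holds in either of the following cases, where $C,a,r>0$ are constants.*

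1. *$k(e)\ge C^{-1}(1+|e|)^{-C}$ and $E\log(1+|\varepsilon|)<\infty$.*
2. *$k(e)\ge C^{-1}\exp(-C|e|^r)$, $\ G\{|\mu|\le s\le\sigma\le2s\}\ge C^{-1}s^{-a}$ for $s\ge1$, and $E|\varepsilon|^{ar/(a+r)}<\infty$.*

Hyperpriors on $\alpha$ and $G$ are handled by conditioning. Cauchy errors are covered by Student kernels, by logistic kernels with any $a$, and by the conjugate normal mixture with inverse-gamma shape below 1. For the shape 2 used in [7], the proposition asks for a moment of order $4/3$.

**Remark 3.3** Consider a panel in which every subject has at least three observations and the covariates are i.i.d. from a density on $\mathcal X$. Then (C1) holds with $\kappa=1/3$. There are at least $N/3$ disjoint within-subject pairs. The uniform law of large numbers over slabs, applied to their covariate differences and to the covariates themselves, gives (C2) almost surely. Under (C3) and the conditions of Proposition 3.2, the adjusted posterior of [7] with flat priors on the individual effects is therefore consistent whenever $N\to\infty$.

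The next proposition records two classical obstructions. Examples like the second appear in [15].

**Proposition 3.4** *Theorem 3.1 fails for $m=0$ and $\kappa=1/2$, with (C2) omitted. For every $\kappa\in(0,1/2)$, it fails if (C3) is omitted.*

**Proof** Take $m=0$ and a balanced panel. If $T=2$, the differences $\varepsilon_1-\varepsilon_2$ have the same law for exponential errors and for their negatives.

For the second claim take $T\ge1/\kappa$, $L>T$, and a density $k$ whose Fourier transform is supported in $[-1,1]$. Put $f_\omega(e)=k(e)(1+\cos(Le+\omega))$, and let $\varphi_\omega$ be its characteristic function. Suppose $\sum_{t\le T}u_t=0$ and $\prod_t\varphi_\omega(u_t)\ne0$. Then $|u_t-n_tL|\le1$ for some $n_t\in\{0,\pm1\}$, and $\sum n_t=0$. The product therefore does not depend on $\omega$.

In each case two laws that are not translates give the same law of $y$ modulo $V$. No invariant test separates them, and a prior on these two laws is never updated. ∎

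## 4. Identification modulo a subspace

For an index set $A$, put

$$d_A(y,y')=\frac1N\sum_{j\in A}\min(1,|y_j-y_j'|).$$

Write $d$ when $A$ contains all indices, and let $d_V(y,y')=\inf_{v\in V}d(y,y'+v)$. We call $S$ *Lipschitz* if $|S(y)-S(y')|\le d_V(y,y')$. By Kantorovich–Rubinstein duality on $\mathbb R^N/V$,

$$\mathcal W_V(P,P'):=\inf_{Y\sim P,\ Y'\sim P'}E\,d_V(Y,Y')=\sup_{S\text{ Lipschitz}}(E_PS-E_{P'}S).$$

For laws on $\mathbb R$, let $\rho(F,F')$ be the infimum of $E\min(1,|Y-Y'-a|)$ over all couplings and all $a\in\mathbb R$. It is weakly continuous, and it vanishes exactly when $F'$ is a translate of $F$.

Throughout this section, $\mathcal F$ is a weakly compact set of laws on $\mathbb R$ whose characteristic functions have no real zeros.

**Theorem 4.1** *For every $\epsilon>0$ there are $\delta>0$ and $N_0$, depending only on $\epsilon$ and $\mathcal F$, with the following property. Let $N\ge N_0$, and let $V\subset\mathbb R^N$ be any subspace of dimension $p$. Let $F_j\in\mathcal F$, and let $F_j'$ be arbitrary laws. If*

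$$\mathcal W_V\Big(\bigotimes_jF_j,\ \bigotimes_jF_j'\Big)\le\delta,$$

*then $\rho(F_j,F_j')\le\epsilon$ for all but at most $2p+\epsilon N$ indices.*

The term $2p$ is necessary, as the first example above shows when it is applied to $p$ disjoint pairs.

The proof uses three lemmas. The first splits the sample so that each of two parts controls the fixed effects on the third.

**Lemma 4.2** *Let $0<\kappa<1/2$ and $0<\epsilon<1-2\kappa$. There are $\delta>0$ and $C_0<\infty$ such that the following holds for large $N$. Every subspace $V$ of dimension at most $\kappa N$ admits a partition $A_1,A_2,B$ of the indices, with $|B|\ge(1-2\kappa-\epsilon)N$, such that for $A\in\{A_1,A_2\}$ and all $v\in V$,*

$$\#\{j\in A:|v_j|>1\}\le\delta N\quad\Longrightarrow\quad\#\{j\in B:|v_j|>C_0\}\le\epsilon N .$$

The second lemma gives equivariant predictions that are stable under changes of the data.

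**Lemma 4.3** *In the setting of Lemma 4.2, let $A\in\{A_1,A_2\}$, $\lambda=\epsilon\delta/6$ and $K\ge1$. There are functions $\Phi_{j,s}:\mathbb R^A\to\mathbb C$, for $j\in B$ and $s\in\mathbb R$, whose moduli are at most 1 and do not depend on $s$, such that:*

1. *$\Phi_{j,s}(y+v_A)=e^{-isv_j}\Phi_{j,s}(y)$ for all $v\in V$;*
2. *$N^{-1}\sum_{j\in B}|\Phi_{j,s}(y)-\Phi_{j,s}(y')|^2\le C_s\,d_A(y,y')$, where $C_s$ depends only on $s,K,\epsilon,\kappa$;*
3. *if at most $\lambda N$ coordinates of $y$ exceed $K$ in absolute value, then $|\Phi_{j,s}(y)|\ge1/16$ for all but $16\epsilon N$ indices $j\in B$.*

The mean of $\Phi_{j,s}$ may be zero. The third lemma shows that, for most $j$, it becomes bounded away from zero in mean square once we add known noise and condition on that noise.

**Lemma 4.4** *For every integer $D\ge2$ there are a constant $M_D$ and laws $Q_F$, $F\in\mathcal F$, with the following property. Let $|A|\le N$, and let $Y_l\sim F_l\in\mathcal F$ and $\xi_l\sim Q_{F_l}$, $l\in A$, be independent. Let $\Psi_j:\mathbb R^A\to\mathbb C$ be bounded functions with*

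$$N^{-1}\sum_j|\Psi_j(y)-\Psi_j(y')|^2\le C\,d_A(y,y')\quad\text{for all }y,y'.$$

*Put $g_j(x)=E\Psi_j(Y+x)$. Then*

$$\sum_j\big(\|\Psi_j(Y)\|_2-M_D\|g_j(\xi)\|_2\big)_+^2\le\frac{6CN}{D}.$$

Theorem 4.1 leads to a finite family of separating statistics, from which Theorem 3.1 follows.

**Proposition 4.5** *Assume (C1)–(C3), and let $\epsilon>0$. There are $c_1>0$ and an integer $J$ such that, for large $N$, some Lipschitz statistics $S_1,\dots,S_J$ satisfy*

$$\max_{l\le J}\,(E_bS_l-E_*S_l)\ge c_1\quad\text{for all }b\in\mathcal B\text{ with }\Delta(b)\ge\epsilon .$$

## 5. Discussion and future works

We have shown that, under (C2) and (C3), Schwartz's theorem remains valid when a fraction $\kappa<1/2$ of the degrees of freedom is spent on arbitrary fixed effects. Several questions remain.

1. The proof gives no useful rate of contraction, and it says nothing about the coverage of credible intervals. The estimator in part 3 of Theorem 3.1 is not intended for computation.
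2. The flat prior on $V$ is used in an essential way. A normal prior with fixed variance, as implemented in [7], is not covered.
3. Proposition 3.4 uses characteristic functions that vanish on intervals. We do not know whether isolated zeros can be allowed.
4. Effects that vary with the quantile level, and serially dependent errors, lie outside model (2.1).

## 6. Appendix

### A.1. Proof of Lemma 4.2

We begin with a maximal-volume selection, as in [9]. Let $n_0=\lceil(\kappa+\epsilon/8)N\rceil$. We claim that every index set $I$ with $|I|\ge n_0$ has a subset $I'$ of size $n_0$ such that

$$v_j^2\le(4/\epsilon)\|v_{I'}\|^2\quad\text{for all }j\in I\setminus I',\ v\in V. \tag{A.1}$$

Write $v_l=a_l^T\theta$ for $l\in I$, where the $a_l$ span $\mathbb R^r$ and $r\le\kappa N$. The case $r=0$ is trivial. Choose $I'$ to maximize $\det\sum_{l\in I'}a_la_l^T$.

The leverages $h_l$ within $I'\cup\{j\}$ sum to $r$, and deleting $l$ multiplies the determinant by $1-h_l$. By maximality $h_j$ is the smallest leverage, so $h_j\le r/(n_0+1)$. Since $v_j^2\le h_j(v_j^2+\|v_{I'}\|^2)$, (A.1) follows.

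Apply the claim to all indices to get $I_1$, and to the remaining indices to get $I_2$. Let $R$ be the rest. By (A.1), for $h=1,2$ there is a matrix $H_h$ with

$$v_R=H_hv_{I_h}\quad(v\in V),\qquad\|H_h\|_F^2\le4N/\epsilon .$$

At most $\delta N$ singular values of $H_h$ exceed $t_0=2/\sqrt{\epsilon\delta}$. Let $E_h$ be the span of the corresponding left singular vectors.

Suppose that $O=\{l\in I_h:|v_l|>1\}$ has at most $\delta N$ elements. Then

$$v_R=u+e,\qquad u\in E_h+H_h\mathbb R^O,\qquad\|e\|^2\le t_0^2N .$$

Put $t=t_0/\sqrt\delta\ge1$. At most $\delta N$ indices have $|e_j|>t$. Let $Z(u)=\{j\in R:|u_j|>2t\}$.

The space containing $u$ has dimension at most $2\delta N$. As $u$ ranges over it, the sets $\{u_j>2t\}$ and $\{u_j<-2t\}$ form classes of VC dimension at most $2\delta N+1$. Apply Sauer's lemma and count the choices of $O$ and $h$. For large $N$, the number of possible sets $Z(u)$ is at most $e^{\eta(\delta)N}$, where $\eta(\delta)\to0$ as $\delta\to0$. Choose $\delta<\epsilon^2/64$ with $\eta(\delta)<\epsilon^2/128$.

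Assign each index of $R$ independently to $R_1$ or $R_2$, with probability $\epsilon/8$ each, and otherwise to $B$. For a fixed set $Z$ with $|Z|\ge\epsilon N/2$, Chernoff's bound gives

$$P(|Z\cap R_h|\le\epsilon^2N/32)\le e^{-\epsilon^2N/128}.$$

Hence, for large $N$, some assignment has $|B|\ge(1-2\kappa-\epsilon)N$ and $|Z(u)\cap R_h|>2\delta N$ for every possible $Z(u)$ of size at least $\epsilon N/2$. Put $A_h=I_h\cup R_h$ and $C_0=3t$.

Suppose $v$ violates the implication for $A_h$. Then $|Z(u)|\ge(\epsilon-\delta)N\ge\epsilon N/2$. More than $\delta N$ indices of $Z(u)\cap R_h$ therefore have $|e_j|\le t$, and for them $|v_j|>1$. This is a contradiction. ∎

### A.2. Proof of Lemma 4.3

We obtain stability from strong convexity, as in [1]. The loss itself is not convex, so we minimize over probability measures on $V$. Put

$$M=8C_0(2K+1),\qquad \ell(e)=\min\{1,(|e|-K)_+\},\qquad \Lambda_y(v)=\frac1N\sum_{l\in A}\ell(y_l-v_l).$$

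For a finitely supported probability measure $\mu$ on $V$, define

$$m_j^\mu(x)=\int\Big(1-\frac{|x-v_j|}{M}\Big)_+\mu(dv),\qquad\|m^\mu\|^2=\frac1{NM}\sum_{j\in B}\int m_j^\mu(x)^2\,dx\le1,$$

$$\Gamma_y(\mu)=\int\Lambda_y\,d\mu+\lambda\|m^\mu\|^2 .$$

Evaluating $\Gamma_y$ at $(\mu+\mu')/2$ gives

$$\tfrac\lambda2\|m^\mu-m^{\mu'}\|^2\le\Gamma_y(\mu)+\Gamma_y(\mu')-2\inf\Gamma_y. \tag{A.2}$$

So $m^\mu$ has the same limit $m(y)$ along every minimizing sequence. The functions $m_j^\mu$ are $1/M$-Lipschitz, so the convergence is also uniform in $x$. Since $|\Gamma_y-\Gamma_{y'}|\le d_A(y,y')$, (A.2) yields

$$\|m(y)-m(y')\|^2\le4\,d_A(y,y')/\lambda. \tag{A.3}$$

By uniqueness of the limit, replacing $y$ by $y+v_A$ translates $m_j$ by $v_j$.

If $|x-x'|\ge2M$, then $m_j(x)+m_j(x')\le1$. Hence $q_j=(m_j-\tfrac12)_+$ is supported in an interval of length $2M$. Define

$$a_j=\frac1M\int q_j\le1,\qquad \hat v_j=\frac{\int x\,q_j(x)\,dx}{\int q_j},\qquad\Phi_{j,s}=a_je^{-is\hat v_j},$$

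with $\Phi_{j,s}=0$ if $a_j=0$. Property 1 follows.

For property 2, let primes refer to $y'$. If $q_jq_j'\equiv0$, then $a_j+a_j'=\|q_j-q_j'\|_1/M$. Otherwise both supports lie in one interval of length $4M$, and

$$Ma_j|\hat v_j-\hat v_j'|=\Big|\int(x-\hat v_j')(q_j-q_j')\,dx\Big|\le4M\|q_j-q_j'\|_1 .$$

In both cases $|\Phi_{j,s}-\Phi_{j,s}'|\le(M^{-1}+4|s|)\|q_j-q_j'\|_1$. Also $\|q_j-q_j'\|_1^2\le4M\int(m_j-m_j')^2$. With (A.3), this gives property 2 with $C_s=16(1+4|s|M)^2/\lambda$.

Under the hypothesis of property 3, the point mass at zero shows that $\inf\Gamma_y\le2\lambda$. Take $\mu$ with $\Gamma_y(\mu)\le3\lambda$. Markov's inequality gives $\mu(\Lambda_y>\delta/2)\le\epsilon$. If $\Lambda_y(v)\le\delta/2$, at most $\delta N$ indices in $A$ have $|v_l|>2K+1$. By Lemma 4.2, at most $\epsilon N$ indices in $B$ then have $|v_j|>M/8$. Therefore

$$\sum_{j\in B}\mu(|v_j|>M/8)\le2\epsilon N .$$

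So $m_j^\mu(0)\ge(7/8)^2>3/4$ for all but $16\epsilon N$ indices. In the limit, all but $16\epsilon N$ indices have $m_j(0)\ge3/4$. For these, $q_j(x)\ge\frac14-|x|/M$, and thus $a_j\ge1/16$. ∎

### A.3. Proof of Lemma 4.4

**Deconvolution.** Let $k$ be a rescaled Fejér density with $\int\min(1,|x|)k(x)\,dx\le1/D$. Its Fourier transform is supported in a compact interval $I$.

Consider the Banach algebra of restrictions to $I$ of Fourier transforms of $L^1$ functions, with the quotient norm. Wiener's lemma [26] states that an element with no zero on $I$ is invertible. Fix $\chi\in L^1$ with $\hat\chi=1$ on $I$. The map $F\mapsto F*\chi$ is continuous from the weak topology to $L^1$. Thus the characteristic functions $\varphi_F$, $F\in\mathcal F$, form a compact set of invertible elements, and their inverses are bounded.

Consequently there are $M_0<\infty$ and functions $u_F\in L^1$ such that $\hat u_F\varphi_F=1$ on $I$ and $1\le\|u_F\|_1\le M_0$. Put $\nu_F=u_F*k$. Then $\nu_F*F=k$ and $\int\nu_F=1$.

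**The added noise.** Define the probability measures

$$R_F=\frac{|u_F|*F}{\|u_F\|_1},\qquad Q_F^0=\Big(1-\frac1D\Big)\sum_{n\ge0}D^{-n}R_F^{*n},\qquad Q_F=Q_F^0*k,\qquad H_F=F*Q_F^0 .$$

Since $R_F*Q_F^0\le DQ_F^0$, we have

$$\nu_F*H_F=Q_F,\qquad|\nu_F|*H_F\le DM_0\,Q_F. \tag{A.4}$$

Let $T_Fh(x)=\int h(x+e)\nu_F(e)\,de$. By the Cauchy–Schwarz inequality and (A.4), $T_F$ maps $L^2(Q_F)$ to $L^2(H_F)$ with norm at most $M_0\sqrt D$. It fixes constants and preserves means.

**Tensorization.** In the Hoeffding decomposition of a product $L^2$ space, the component indexed by $O\subset A$ is the tensor product of the mean-zero subspaces in the coordinates of $O$. The operator $T=\bigotimes_lT_{F_l}$ maps each component into the corresponding component, with norm at most $(M_0\sqrt D)^{|O|}$.

Because $\nu_F*F=k$, we have $Tg_j=\bar\Psi_j$, where

$$\bar\Psi_j(x)=\int\Psi_j(x+e)\prod_lk(e_l)\,de .$$

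Let $\bar\Psi_j^{\le D}$ be the sum of its components with $|O|\le D$ in $L^2(\bigotimes_lH_{F_l})$. Then

$$\|\bar\Psi_j^{\le D}\|_2\le M_D\|g_j(\xi)\|_2,\qquad M_D=(M_0\sqrt D)^D. \tag{A.5}$$

**Noise stability.** We use the standard link between resampling and the Hoeffding decomposition [22]. By Jensen's inequality, the $\bar\Psi_j$ satisfy the same stability bound as the $\Psi_j$. Let $Z\sim\bigotimes_lH_{F_l}$, and obtain $Z'$ by resampling each coordinate independently with probability $1/D$. Then

$$E|\bar\Psi_j(Z)-\bar\Psi_j(Z')|^2=2\sum_O\big(1-(1-1/D)^{|O|}\big)\|\bar\Psi_{j,O}\|_2^2\ge\|\bar\Psi_j-\bar\Psi_j^{\le D}\|_2^2 .$$

Hence $\sum_j\|\bar\Psi_j-\bar\Psi_j^{\le D}\|_2^2\le CN/D$.

Finally write $Z=Y+\xi^0$ with independent $\xi_l^0\sim Q_{F_l}^0$. Each $\xi_l^0$ is nonzero with probability at most $1/D$. By the choice of $k$,

$$\sum_jE|\bar\Psi_j(Z)-\Psi_j(Y)|^2\le2CN/D .$$

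These two bounds, (A.5) and the triangle inequality prove the lemma. ∎

### A.4. Proof of Theorem 4.1

Suppose the theorem fails for some $\epsilon_0$. Then there is a sequence of examples with $N\to\infty$ and $\mathcal W_V\to0$ in which more than $2p+\epsilon_0N$ indices have $\rho(F_j,F_j')>\epsilon_0$. Along a subsequence, $p/N\to\kappa_0\le(1-\epsilon_0)/2$.

Apply Lemmas 4.2 and 4.3 with $\epsilon=\epsilon_0/100$ and $\kappa=\kappa_0+\epsilon$. Choose $K$ so that $F(|e|>K)\le\lambda\epsilon$ for all $F\in\mathcal F$. Let $Y$ and $Y'$ have the two product laws, and let $\Phi^h$ denote the functions built from $A_h$.

**Usable indices.** By Markov's inequality, $Y_{A_h}$ satisfies the hypothesis of property 3 with probability at least $1-\epsilon$. Thus

$$\sum_{j\in B}P\big(|\Phi_{j,s}^h(Y_{A_h})|<1/16\big)\le17\epsilon N .$$

So there is a set $I\subset B$, with $|I|\ge(1-2\kappa-69\epsilon)N$, on which $\|\Phi_{j,s}^h(Y_{A_h})\|_2\ge1/32$ for both $h$ and all $s$.

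**Kotlarski's identity.** Let $\varphi_j$ and $\tilde\varphi_j$ be the characteristic functions of $F_j$ and $F_j'$. Put

$$R_j(s_1,s_2)=\varphi_j(s_1+s_2)\tilde\varphi_j(s_1)\tilde\varphi_j(s_2)-\tilde\varphi_j(s_1+s_2)\varphi_j(s_1)\varphi_j(s_2).$$

We claim that, for every fixed $(s_1,s_2)$,

$$N^{-1}\sum_{j\in I}|R_j(s_1,s_2)|\to0. \tag{A.6}$$

Fix $D$ and apply Lemma 4.4 to $\Psi_j=\Phi_{j,s_h}^h$, obtaining functions $g_j^h$. Remove at most $C'N/D$ indices from $I$, where $C'$ does not depend on $D$ or $N$. On the remaining set $I_D$ we have $\|g_j^h(\xi)\|_2\ge1/(64M_D)$ for $h=1,2$. For $j\in I_D$, define

$$\Theta_j^h(y)=\frac{E_\xi\big[\,\overline{g_j^h(\xi)}\ \Phi_{j,s_h}^h(y_{A_h}+\xi)\big]}{\|g_j^h(\xi)\|_2^2}.$$

Then $E\Theta_j^h(Y)=1$, $|\Theta_j^h|\le64M_D$, and $\Theta_j^h(y+v)=e^{-is_hv_j}\Theta_j^h(y)$. The law of $\xi$ is the same for all $j$. So the Cauchy–Schwarz inequality shows that the $\Theta_j^h$ inherit property 2, with constant $(64M_D)^2C_{s_h}$.

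Let $\Xi_j$ be any one of the three statistics

$$e^{i(s_1+s_2)y_j}\Theta_j^1\Theta_j^2,\qquad e^{is_1y_j}\Theta_j^1,\qquad e^{is_2y_j}\Theta_j^2 .$$

It satisfies $N^{-1}\sum_{j\in I_D}|\Xi_j(y)-\Xi_j(y')|^2\le C''d(y,y')$, with $C''$ independent of $N$. It is $V$-invariant, so $d$ may be replaced by $d_V$. Therefore

$$N^{-1}\sum_{j\in I_D}|E\Xi_j(Y)-E\Xi_j(Y')|^2\le C''\mathcal W_V\to0 .$$

Put $a_j^h=E\Theta_j^h(Y')$. Under both laws, the coordinates in $\{j\}$, $A_1$ and $A_2$ are independent. The three differences of means are thus

$$e_0=\varphi_j(s_1+s_2)-\tilde\varphi_j(s_1+s_2)a_j^1a_j^2,\qquad e_h=\varphi_j(s_h)-\tilde\varphi_j(s_h)a_j^h\quad(h=1,2).$$

Eliminating $a_j^1$ and $a_j^2$ gives $|R_j|\le|e_0|+|e_1|+|e_2|+|e_1e_2|$. Since always $|R_j|\le2$, the upper limit in (A.6) is at most $2C'/D$. Letting $D\to\infty$ proves (A.6).

**Passage to the limit.** By (A.6) and dominated convergence, after we discard $o(N)$ indices of $I$,

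$$\iint|R_j(s_1,s_2)|e^{-s_1^2-s_2^2}\,ds_1ds_2+\int|R_j(s,-s)|e^{-s^2}\,ds\to0$$

uniformly over the remaining ones. At most $(2\kappa_0+71\epsilon+o(1))N$ indices have been excluded in all. So we can pick a remaining index $j=j_N$ with $\rho(F_j,F_j')>\epsilon_0$. Along a subsequence, $F_j\to F\in\mathcal F$.

Now $R_j(s,-s)=|\tilde\varphi_j(s)|^2-|\varphi_j(s)|^2$. The truncation inequality for characteristic functions shows that the symmetrizations of the $F_j'$ are tight. Hence the $F_j'$ are tight after centering at their medians. Centering does not change $|R_j|$ or $\rho$, so we may assume $F_j'\to F'$.

The ratio $\chi=\varphi_{F'}/\varphi_F$ is continuous and satisfies

$$\chi(s_1+s_2)=\chi(s_1)\chi(s_2),\qquad\chi(0)=1,\qquad\chi(-s)=\overline{\chi(s)}.$$

Therefore $\chi(s)=e^{ias}$ for a real $a$, and $\rho(F,F')=0$. This is a contradiction. ∎

### A.5. Proof of Proposition 4.5

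Let $\bar z=\max_{x\in\mathcal X}(1+|x|^2)^{1/2}$ and $\omega(K)=\|\bar zb^*/K\|_0$. Then $\omega(K)\to0$ as $K\to\infty$. Coupling through common $U_j$ gives

$$\mathcal W_V(P_b,P_{b'})\le\bar z\,\|b-b'\|_0. \tag{A.7}$$

**Step 1: a fixed alternative.** We show that $\liminf_N\mathcal W_V(P_b,P_*)>0$ if $\Delta(b)>0$. Suppose instead that the distance tends to zero along a subsequence.

Assume first that $u=(b-b^*)(\tau)-(b-b^*)(\tau')\ne0$ for some $\tau,\tau'$. On the compact set $\{x\in\mathcal X:|(1,x^T)u|\ge c|u|\}$, the law $F_{b,x}$ is not a translate of $F_{b^*,x}$. So $\rho(F_{b^*,x},F_{b,x})$ is bounded away from zero there. By (C2b), this set contains at least $(2\kappa+c)N$ of the $x_j$. This contradicts Theorem 4.1 with $\mathcal F=\{F_{b^*,x}:x\in\mathcal X\}$.

Hence $b-b^*$ is a constant $(a,u)$, and $u\ne0$ because $\Delta(b)>0$. Put $w=(x_j^Tu)_{j\le N}$. Modulo $V$, the law $P_b$ is the translate $P_*+w$. By the triangle inequality, $\mathcal W_V(P_*,P_*+nw)\to0$ for each fixed integer $n$. For $K\ge1$,

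$$d_V(nw/K,0)\le\mathcal W_V(P_*,P_*+nw)+2\omega(K).$$

Choose $K$ with $2\omega(K)<c^2$, and then $n\ge K/|u|$. By (C2a) the left side is at least $c^2$, a contradiction.

**Step 2: large alternatives.** Adding a constant to $b_0$ changes neither $\Delta(b)$ nor the mean of a Lipschitz statistic. So it suffices to treat *normalized* $b$, meaning $b_0(1/2)=0$.

Fix $t\in(0,c/4)$. Apply Lemma 4.2 with accuracy $\epsilon_1=ct/8$, and put $t_1=\min(\delta/2,\epsilon_1)$. Choose $K\ge1$ with $\omega(K)\le t_1/4$. The statistic $S(y)=d_V(y/K,0)$ is Lipschitz, and $E_*S\le t_1/4$. Put

$$K_1=2(2C_0+1)K/c,\qquad\mathcal C_t=\{b:|b(\tau)|\le(K+2\bar zK_1)/c\ \text{ for }t<\tau<1-t\}.$$

We show that $P_b(S<t_1)\to0$ uniformly over normalized $b\notin\mathcal C_t$. This gives $E_bS-E_*S\ge t_1/4$ for large $N$. On the event $S<t_1$, some $v\in V$ has $|y_j-v_j|\le K$ for all but $t_1N$ indices. Let $e=b(1-t)-b(t)$.

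*Case $|e|>K_1$.* Condition on $y_{A_1}$. If the event is still possible, fix $v^0\in V$ with $|y_j-v_j^0|\le K$ for all but $t_1N$ indices of $A_1$. Apply Lemma 4.2 to $(v-v^0)/(2K)$. On the event, at most $ctN/4$ indices of $B$ then satisfy

$$|y_j-v_j^0|>(2C_0+1)K. \tag{A.8}$$

By (C2b), at least $cN/2$ indices of $B$ have interquantile range $z_j^Te>2(2C_0+1)K$. Each of them satisfies (A.8) with probability at least $t$, independently of the others. Hoeffding's inequality bounds the conditional probability of the event by $e^{-c^2t^2N/8}$.

*Case $|e|\le K_1$.* For $t\le\tau\le1-t$, monotonicity gives $|z_j^T(b(\tau)-b(1/2))|\le\bar zK_1$ for all $j$. By (C2b), $|b(\tau)-b(1/2)|\le\bar zK_1/c$. As $b\notin\mathcal C_t$, it follows that $|b_1(1/2)|>(K+\bar zK_1)/c$.

With probability tending to one, at most $3tN$ of the $U_j$ lie outside $[t,1-t]$. If also $S<t_1$, then all but $4tN<cN$ indices satisfy $|x_j^Tb_1(1/2)-v_j|\le K+\bar zK_1$. This is impossible by (C2a).

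**Step 3: a finite cover.** Take a sequence $t^{(l)}\downarrow0$ in $(0,c/4)$, and put

$$\mathcal D_n=\{\Delta\ge\epsilon\}\cap\bigcap_{l\le n}\mathcal C_{t^{(l)}}.$$

These sets are closed for $\|\cdot\|_0$, since $\Delta$ is continuous. Each $b$ is a fixed linear transform of its quantile functions at $m+1$ affinely independent points of $\mathcal X$. So, by Helly's theorem, every sequence $b^{(n)}\in\mathcal D_n$ has a subsequence converging to a point of $\mathcal D_\infty=\bigcap_n\mathcal D_n$. In particular $\mathcal D_\infty$ is compact.

By Step 1, duality and (A.7), each point of $\mathcal D_\infty$ has an open ball, independent of $N$, on which one Lipschitz statistic has mean gap bounded away from zero for large $N$. Take a finite subcover. By the subsequence property, it covers $\mathcal D_n$ for some $n$. The statistics of the subcover, together with those of Step 2 for $t^{(1)},\dots,t^{(n)}$, prove the proposition. ∎

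### A.6. Proof of Theorem 3.1

A Lipschitz statistic changes by at most $1/N$ when one coordinate changes. Under any product law, McDiarmid's inequality [20] gives $P(|S-ES|\ge t)\le2e^{-2Nt^2}$.

**Part 1.** Use Proposition 4.5, and reject when $\max_l(S_l-E_*S_l)\ge c_1/2$. Both error probabilities are at most $2Je^{-Nc_1^2/2}$.

**Part 2.** We follow Schwartz's argument. Let $\mathcal N=\{b:KL(P_*,P_b)\le N\eta\}$ and $\ell_b=\log(L_{b^*}/L_b)$. For $b\in\mathcal N$, the data-processing inequality gives $E_*\ell_b\le N\eta$. Since $E_*(\ell_b)_-\le1$, we get $E_*(\ell_b)_+\le N\eta+1$. By the inequalities of Jensen and Markov,

$$P_*\Big(\int\frac{L_b}{L_{b^*}}\,d\Pi<\Pi(\mathcal N)e^{-c_0N/2}\Big)\le\frac{2(N\eta+1)}{c_0N}.$$

By part 1 and Fubini's theorem,

$$E_*\Big[(1-\psi_N)\int_{\Delta\ge\epsilon}\frac{L_b}{L_{b^*}}\,d\Pi\Big]\le e^{-c_0N}.$$

With (C4), these bounds give $\limsup_NE_*\Pi(\Delta\ge\epsilon\mid y)\le2\eta/c_0$. Now let $\eta\to0$.

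**Part 3.** We use a minimum distance estimator in the manner of [10]. Let $b^{(1)},b^{(2)},\dots$ be dense in $\mathcal B$. For $k,l\le N$, choose a Lipschitz $S_{kl}$ whose mean gap is within $1/N$ of $\mathcal W_V(P_{b^{(k)}},P_{b^{(l)}})$. Let $\hat b$ minimize

$$r(b)=\max_{k,l\le N}|S_{kl}(y)-E_bS_{kl}|$$

over $b^{(1)},\dots,b^{(N)}$. Let $b'$ be the nearest of these points to $b^*$. McDiarmid's inequality and (A.7) give $r(b')\to0$ in probability. Moreover

$$\mathcal W_V(P_{\hat b},P_{b'})\le2r(b')+1/N .$$

Thus $\mathcal W_V(P_{\hat b},P_*)\to0$ in probability, and Proposition 4.5 completes the proof. ∎

### A.7. Proof of Proposition 3.2

Define $\mathcal K(P,s,t)=KL\big(f^*,\ t f_P(s+t\,\cdot)\big)$. The divergence for each observation has this form. As $(\beta,\gamma)$ approaches its true value, $(s,t)\to(0,1)$ uniformly over $\mathcal X$. It therefore suffices to find $n$ such that, with positive prior probability, $\mathcal K(P,s,t)\le\epsilon$ whenever $|s|+|t-1|\le1/n$.

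Write $P=(1-w)P'+wP''$, where $P',P''\sim DP(\alpha/2,G)$ and $w\sim\mathrm{Beta}(\alpha/2,\alpha/2)$ are independent. We claim that, for almost every $P''$, there is an $f^*$-integrable function $u$ with

$$-\log\{tf_{P''}(s+te)\}\le u(e)\qquad\text{for }|s|\le1,\ \tfrac12\le t\le2 .$$

In case 1, restrict $P''$ to a compact set of positive mass. This gives $u(e)=C'(1+\log(1+|e|))$.

In case 2, put $h=(1+|e|)^{r/(a+r)}$ and $E_h=\{|\mu|\le h\le\sigma\le2h\}$. Restricting $P''$ to $E_h$ gives $u(e)=-\log P''(E_h)+C'h^a$. The variable $P''(E_h)$ has a beta distribution, so

$$E[-\log P''(E_h)]\le C''/G(E_h)\le CC''h^a .$$

The moment assumption and Fubini's theorem prove the claim.

Fix such a $P''$, and fix $w$ with $-\log(1-w)<\epsilon$. The map $(P',e)\mapsto f_{P'}(e)$ is lower semicontinuous. Since $f^*$ is bounded, the claim and the reverse Fatou lemma show that $\mathcal K$ is upper semicontinuous in $(P',s,t)$.

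Now let $P'$ have location density $f^*$ and constant scale $\sigma$. Then $f_{P'}\to f^*$ almost everywhere along a sequence $\sigma\to0$. The same lemma gives $\limsup\mathcal K(P,0,1)\le-\log(1-w)<\epsilon$.

So $\mathcal K<\epsilon$ for all $P'$ in a nonempty weakly open set and all $(s,t)$ near $(0,1)$. This set has positive probability, because the Dirichlet process has full weak support when $G$ does [14]. A countable union over $n$ finishes the proof. ∎
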